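# A short proof of the convergence of regularized quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the theorem of Giannessi and Khan (2000) on the Browder–Tikhonov regularization of quasi-variational inequalities with noisy data. Its setting is a reflexive Banach space, everywhere defined maximal monotone operators, and a weakly Mosco-continuous constraint map whose values share an interior point of the domain of the convex term. We prove its first assertion, that weak cluster points of regularized solutions are solutions, with two hypotheses fewer. The proof uses one inequality and the uniform boundedness principle. The second assertion, that unique solvability forces convergence of the whole sequence, is false as printed, as an example in the plane shows. It holds exactly when the sequence is bounded, and we give a sufficient condition for this. Under the original hypotheses, convergence is restored by choosing approximate regularized solutions of nearly least norm.

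**Keywords:** quasi-variational inequalities, regularization, maximal monotone operators, Mosco convergence, non-coercive problems.

## 1. Introduction

Let $\mathcal B$ be a real reflexive Banach space, with dual $\mathcal B^*$ and pairing $\langle\cdot,\cdot\rangle$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We are given:

- a nonempty closed convex set $\Omega\subseteq\mathcal B$;
- a map $\mathcal K:\Omega\rightrightarrows\Omega$ with nonempty closed convex values;
- an operator $\mathcal F:\mathcal B\rightrightarrows\mathcal B^*$, a functional $\varphi:\mathcal B\to\mathbb R\cup\{+\infty\}$, and $f\in\mathcal B^*$.

The quasi-variational inequality (QVI) asks for $y\in\mathcal K(y)$ and $u\in\mathcal F(y)$ such that

$$\langle u-f,\,y-x\rangle+\varphi(y)\le\varphi(x),\qquad\forall x\in\mathcal K(y).\tag{1}$$

**Special cases:**

(A): For single-valued $\mathcal F$ and $\varphi\equiv0$, one obtains the problem of Bensoussan and Lions (1973); see also Mosco (1976).

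(B): If moreover $\mathcal K\equiv\Omega$, one obtains the variational inequality of Stampacchia (1964).

To treat (1) without coerciveness, Giannessi and Khan (2000), cited below as GK, add a small coercive term to a noisy version of the problem. They state that the regularized problems are solvable (their Theorem 4.1), and that the regularized solutions are bounded whenever (1) is solvable (their Theorem 4.2). Their main result, Theorem 4.3, makes two assertions:

**(I)** every weak cluster point of the regularized solutions solves (1);

**(II)** if (1) has exactly one solution, the whole sequence converges weakly to it.

We give a short proof of (I) under weaker hypotheses, listed in Sections 2 and 4. **Assertion (II) and Theorem 4.2 of GK are false as printed** (Example 4.1), so we can prove them only in corrected form. We do this in two ways. Theorems 4.2 and 4.3 keep the method and add the hypothesis that the argument of GK uses tacitly. Theorem 4.4 keeps the hypotheses and changes how the approximations are selected.

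The proof of (I) in GK first uses the pseudo-monotonicity of everywhere defined maximal monotone operators (Browder and Hess, 1972). This yields an element of $\mathcal F(y)$ that depends on the test point. A partition of unity and a multivalued fixed point theorem then remove that dependence.

Short limit arguments are known for single-valued bounded operators. Kanzow and Steck (2019, Proposition 2.7) treat the pseudo-monotone case with $\varphi\equiv0$. Migórski, Khan and Zeng (2019, Theorem 2.3) use Minty's lemma for continuous monotone operators, with $\Omega$ inside the interior of the domain of $\varphi$. Neither result covers multivalued or unbounded operators. Stability of approximate solutions is also studied by Lignola and Morgan (2012).

Khan, Tammer and Zălinescu (2015) prove convergence results for *bounded* sequences of regularized solutions. We know that paper only through the account in Migórski, Khan and Zeng (2019). We therefore do not compare our proof with theirs, and we claim no priority for treating boundedness as a separate requirement.

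Our proof adds the monotonicity inequality to the variational inequality *before* taking limits. This cancels the only term that pairs two weakly convergent sequences. The resulting inequality bounds the operator values, shows that their weak limit belongs to $\mathcal F(y)$, and gives (1). Pseudo-monotonicity, Minty's lemma, and minimax or fixed point arguments play no part in the proof of (I).

The ingredients are classical. Identifying a weak limit by maximality is the device of Brezis, Crandall and Pazy (1970). The bound on the operator values is a form of the quasi-boundedness in Browder and Hess (1972). Our central inequality is affine in each unknown for the same reason that the function of Fitzpatrick (1988) is convex. For existence we follow the fixed point scheme of Mosco (1976) and GK. Theorem 4.4 adapts the residual method for ill-posed problems; see Alber and Ryazantseva (2006).

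Section 2 collects standard facts. Section 3 contains the limit argument and an existence theorem, and Section 4 applies them to regularization.

## 2. Preliminaries

We write $\mathcal D(\cdot)$ for the effective domain and $\mathcal G(\cdot)$ for the graph.

**DEFINITION 2.1** *An operator $\mathcal A:\mathcal B\rightrightarrows\mathcal B^*$ is monotone if $\langle u-z^*,y-z\rangle\ge0$ for all $[y,u],[z,z^*]\in\mathcal G(\mathcal A)$. It is maximal monotone if, in addition, every pair $[y,u]$ satisfying this inequality for all $[z,z^*]\in\mathcal G(\mathcal A)$ belongs to $\mathcal G(\mathcal A)$.*

The values of a maximal monotone operator are closed and convex.

**DEFINITION 2.2** *The map $\mathcal K$ is weakly Mosco-continuous if, whenever $v_n\rightharpoonup v$ in $\Omega$:*

*(K1) $z_n\in\mathcal K(v_n)$ and $z_n\rightharpoonup z$ imply $z\in\mathcal K(v)$;*

*(K2) each $z\in\mathcal K(v)$ is the strong limit of some sequence $z_n\in\mathcal K(v_n)$.*

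This is condition (30) of GK, and **we assume it throughout**.

A proper, convex, lower semicontinuous (l.s.c.) functional $\psi$ is weakly l.s.c. It is continuous and subdifferentiable on $\operatorname{int}\mathcal D(\psi)$. If $x_0\in\operatorname{int}\mathcal D(\psi)$, $x\in\mathcal D(\psi)$ and $0<t\le1$, then $(1-t)x+tx_0\in\operatorname{int}\mathcal D(\psi)$.

Like GK, we take the norm of $\mathcal B$ to be locally uniformly convex and Fréchet differentiable away from $0$, which can be arranged by renorming (Zeidler, 1990). Then $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ together imply $y_n\to y$.

Fix $m>1$, and let $\mathcal R$ be the gradient of the strictly convex function $\|\cdot\|^m$. It is strictly monotone, and

$$\|\mathcal Rx\|=m\|x\|^{m-1},\qquad\langle\mathcal Rx,x-z\rangle\ge\|x\|^m-\|z\|^m.\tag{2}$$

The following classical results are needed only for the existence of regularized solutions.

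**THEOREM 2.1** (Rockafellar, 1970a, b) *In a reflexive Banach space:*

*(a) the subdifferential of a proper, convex, l.s.c. functional is maximal monotone;*

*(b) the sum of two maximal monotone operators, one of them everywhere defined, is maximal monotone;*

*(c) a maximal monotone operator $\mathcal T$ has a zero if, for some $x_0$ and $r>0$, one has $\langle w,x-x_0\rangle\ge0$ whenever $w\in\mathcal T(x)$ and $\|x-x_0\|>r$.*

## 3. Auxiliary results and existence theorems

In this section $\mathcal A$ is maximal monotone with $\mathcal D(\mathcal A)=\mathcal B$, and $\psi$ is proper, convex and l.s.c. We assume that some point $x_0\in\operatorname{int}\mathcal D(\psi)$ belongs to $\mathcal K(v)$ for every $v\in\Omega$.

**PROPOSITION 3.1** *Let $v_n\rightharpoonup v$ in $\Omega$, $y_n\in\mathcal K(v_n)$, $y_n\rightharpoonup y$, $u_n\in\mathcal A(y_n)$ and $\delta_n\to0$. Suppose that*

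$$\langle u_n,y_n-x\rangle+\psi(y_n)\le\psi(x)+\delta_n(1+\|x\|),\qquad\forall x\in\mathcal K(v_n).\tag{3}$$

*Then $y\in\mathcal K(v)$, and there is $u\in\mathcal A(y)$ such that*

$$\langle u,y-x\rangle+\psi(y)\le\psi(x),\qquad\forall x\in\mathcal K(v).\tag{4}$$

**Proof.** By (K1), $y\in\mathcal K(v)$. Let $[z,z^*]\in\mathcal G(\mathcal A)$. Adding $\langle u_n-z^*,z-y_n\rangle\le0$ to (3) cancels $\langle u_n,y_n\rangle$ and leaves

$$\langle u_n,z-x\rangle+\langle z^*,y_n-z\rangle+\psi(y_n)\le\psi(x)+\delta_n(1+\|x\|),\qquad\forall x\in\mathcal K(v_n).\tag{5}$$

Take $x=x_0$. Since $y_n\rightharpoonup y$, the sequence $\{y_n\}$ is bounded and $\{\psi(y_n)\}$ is bounded below. Hence $\sup_n\langle u_n,z-x_0\rangle<\infty$ for every $z\in\mathcal B$. By the uniform boundedness principle $\{u_n\}$ is bounded, so along a subsequence $u_n\rightharpoonup u$.

Let $x\in\mathcal K(v)\cap\operatorname{int}\mathcal D(\psi)$. By (K2) there are $x_n\in\mathcal K(v_n)$ with $x_n\to x$, and then $\psi(x_n)\to\psi(x)$. Inserting $x_n$ in (5) and taking the lower limit gives

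$$\langle u,z-x\rangle+\langle z^*,y-z\rangle+\psi(y)\le\psi(x),\qquad\forall[z,z^*]\in\mathcal G(\mathcal A).\tag{6}$$

In particular, the choice $x=x_0$ shows that $\psi(y)<\infty$. Inequality (6) extends to every $x\in\mathcal K(v)\cap\mathcal D(\psi)$: apply it at $(1-t)x+tx_0$, use the convexity of $\psi$, and let $t\downarrow0$. For $x\notin\mathcal D(\psi)$ it is trivial.

With $x=y$, (6) reads $\langle u-z^*,y-z\rangle\ge0$, so $u\in\mathcal A(y)$ by maximality. With $z=y$, (6) is (4). ∎

The same proposition supplies the continuity needed for existence.

**THEOREM 3.1** *For every $\epsilon>0$ there are $y\in\mathcal K(y)$ and $u\in\mathcal A(y)$ such that*

$$\langle u+\epsilon\mathcal Ry,\,y-x\rangle+\psi(y)\le\psi(x),\qquad\forall x\in\mathcal K(y).$$

**Proof.** For $v\in\Omega$, let $\psi_v$ equal $\psi$ on $\mathcal K(v)$ and $+\infty$ elsewhere. By Theorem 2.1(a, b), the operators $\mathcal A+\epsilon\mathcal R$ and $\mathcal T_v:=\mathcal A+\epsilon\mathcal R+\partial\psi_v$ are maximal monotone. Both are strictly monotone. The zeros of $\mathcal T_v$ are exactly the points $y\in\mathcal K(v)$ that satisfy (4) for some $u\in(\mathcal A+\epsilon\mathcal R)(y)$.

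Fix $p\in\mathcal A(x_0)+\partial\psi(x_0)$. Since $\partial\psi(x_0)\subseteq\partial\psi_v(x_0)$, monotonicity and (2) give

$$\langle w,x-x_0\rangle\ge\epsilon\,(\|x\|^m-\|x_0\|^m)-\|p\|\,\|x-x_0\|,\qquad\forall w\in\mathcal T_v(x).$$

The right side is positive for $\|x-x_0\|>r$, with $r$ independent of $v$. By Theorem 2.1(c) and strict monotonicity, $\mathcal T_v$ has exactly one zero $S(v)$. It lies in the nonempty, convex, weakly compact set $C:=\{x\in\Omega:\|x-x_0\|\le r\}$.

Apply Proposition 3.1 to $\mathcal A+\epsilon\mathcal R$ with $\delta_n=0$. It shows that the graph of $S:C\to C$ is weakly sequentially closed. By the Eberlein–Šmulian theorem this graph is weakly compact, so $S$ is weakly continuous. The Schauder–Tychonoff theorem gives $y=S(y)$, as required. ∎

## 4. Regularization

Let $(\mathcal F_n,f_n,\varphi_n)$ be the noisy data, $\alpha_n,\beta_n,\gamma_n>0$ the noise levels, and $\epsilon_n>0$ the regularization parameters. The following assumptions hold throughout this section.

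**Assumption 4.1.** The operators $\mathcal F$ and $\mathcal F_n$ are maximal monotone with domain $\mathcal B$. The functionals $\varphi$ and $\varphi_n$ are proper, convex and l.s.c., with a common domain $D$. Some $x_0\in\operatorname{int}D$ belongs to every $\mathcal K(v)$.

**Assumption 4.2.** There are continuous functions $\tau,\kappa:\mathbb R_+\to\mathbb R_+$ of at most linear growth such that, with $\sigma$ the Hausdorff distance,

$$\sigma(\mathcal F(x),\mathcal F_n(x))\le\alpha_n\tau(\|x\|)\quad(x\in\mathcal B),\qquad\|f-f_n\|\le\beta_n,$$

$$|\varphi(x)-\varphi_n(x)|\le\gamma_n\kappa(\|x\|)\quad(x\in D).$$

**Assumption 4.3.** With $\eta_n:=\alpha_n+\beta_n+\gamma_n$, we have $\epsilon_n\to0$ and $\eta_n/\epsilon_n\to0$.

All of these are hypotheses of Theorem 4.3 in GK, where the common domain is implied by their Assumption 4.3. We drop two of their hypotheses: the upper semicontinuity condition (31) on the functionals, and the solvability of (1).

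For $y,x\in D$ and $u,w\in\mathcal B^*$, put

$$G(y,u,x):=\langle u-f,y-x\rangle+\varphi(y)-\varphi(x),$$

$$G_n(y,w,x):=\langle w-f_n,y-x\rangle+\varphi_n(y)-\varphi_n(x).$$

For $\delta\ge0$, let $\mathcal S_n(\delta)$ be the set of all $y\in\mathcal K(y)\cap D$ for which some $w\in\mathcal F_n(y)$ satisfies

$$G_n(y,w,x)+\epsilon_n\langle\mathcal Ry,y-x\rangle\le\delta\,(1+\|x\|),\qquad\forall x\in\mathcal K(y)\cap D.\tag{7}$$

Thus $\mathcal S_n(0)$ is the solution set of the regularized problem (24) of GK. Restricting to $D$ loses nothing, since testing with $x_0$ shows that solutions of either problem lie in $D$.

Call $u\in\mathcal F(y)$ and $w\in\mathcal F_n(y)$ *partners* if $\|u-w\|\le\alpha_n\tau(\|y\|)$. Both sets are nonempty, closed and convex in a reflexive space, so each element of either set has a partner in the other. For partners, and for $y,x\in D$ with $\|y\|\le r$,

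$$\begin{aligned}|G_n(y,w,x)-G(y,u,x)|&\le(\alpha_n\tau(\|y\|)+\beta_n)\|y-x\|+\gamma_n\big(\kappa(\|y\|)+\kappa(\|x\|)\big)\\&\le c_r\,\eta_n(1+\|x\|),\end{aligned}\tag{8}$$

where $c_r$ is independent of $n$, $y$ and $x$.

**THEOREM 4.1** *For every $n$, the set $\mathcal S_n(0)$ is nonempty.*

**Proof.** Apply Theorem 3.1 with $\mathcal A=\mathcal F_n-f_n$, $\psi=\varphi_n$ and $\epsilon=\epsilon_n$. ∎

Solvability of (1), even unique solvability, does not keep the regularized solutions bounded.

**EXAMPLE 4.1** Let $\mathcal B$ be the Euclidean plane and $\Omega=[0,1]\times[0,\infty)$. Put

$$\mathcal K(v)=[0,1]\times[0,k(v)],\qquad k(v)=2v_2+1-v_1.$$

Take exact data $\mathcal F=\mathcal F_n\equiv0$, $\varphi=\varphi_n\equiv0$ and $f=f_n=(0,1)$. Let $\epsilon_n\downarrow0$, $\alpha_n=\beta_n=\gamma_n=\epsilon_n^2$ and $\tau=\kappa\equiv1$. The map $\mathcal K$ is Lipschitz in the Hausdorff distance, so (K1) and (K2) hold. Its values all contain $x_0=0$, and condition (31) of GK is trivial.

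Problem (1) says that $y$ maximizes $x_2$ over $\mathcal K(y)$. This means $y_2=k(y)$, that is, $y_2+(1-y_1)=0$. So $(1,0)$ is the only solution, and every hypothesis of GK is satisfied.

The regularized problem says that $y$ minimizes $\epsilon_n\|x\|^m-x_2$ over $\mathcal K(y)$. This means

$$y=(0,\min\{t_n,k(y)\}),\qquad t_n:=(m\epsilon_n)^{-1/(m-1)}.$$

When $y_1=0$ we have $k(y)=2y_2+1>y_2$. Therefore $\mathcal S_n(0)=\{(0,t_n)\}$, and $t_n\to\infty$. Assertion (II) and Theorem 4.2 of GK thus fail, for every $m>1$ and every choice of $\epsilon_n\downarrow0$.

**REMARK 4.1** Let $\Gamma(v)$ be the solution set of (1) with $\mathcal K(y)$ replaced by $\mathcal K(v)$. The proof of Theorem 4.2 in GK infers from the solvability of (1) that every $\Gamma(v)$ is nonempty. It then derives a bound involving a point of $\Gamma(v)$, and treats that bound as independent of $v$. In the example, $\Gamma(v)=[0,1]\times\{k(v)\}$ is always nonempty, but no ball meets all these sets. The next theorem makes the missing hypothesis explicit.

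**THEOREM 4.2** *Suppose that*

$$\text{there is } r>0\text{ such that, for each }v\in\Omega,\ \Gamma(v)\text{ contains a point of norm at most }r.\tag{9}$$

*Then every sequence $y_n\in\mathcal S_n(0)$ is bounded.*

**Proof.** Let $w_n\in\mathcal F_n(y_n)$ satisfy (7) with $\delta=0$. Choose $z_n\in\Gamma(y_n)$ with $\|z_n\|\le r$, and let $u_n\in\mathcal F(z_n)$ be an associated operator value. Since $y_n\in\mathcal K(y_n)$, we have $G(z_n,u_n,y_n)\le0$. Let $w_n'\in\mathcal F_n(z_n)$ be a partner of $u_n$. Using in turn (2), (7), the monotonicity of $\mathcal F_n$, and (8), we get

$$\begin{aligned}\epsilon_n(\|y_n\|^m-r^m)&\le\epsilon_n\langle\mathcal Ry_n,y_n-z_n\rangle\le-G_n(y_n,w_n,z_n)\\&\le G_n(z_n,w_n',y_n)\le c_r\eta_n(1+\|y_n\|).\end{aligned}$$

Since $m>1$ and $\eta_n/\epsilon_n\to0$, the sequence is bounded. ∎

Condition (9) holds, for instance, when $\mathcal K$ is constant and (1) is solvable.

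We now come to the main theorem. Part (a) with $\delta_n=0$ is assertion (I). Its proof uses only (2), (8) and Proposition 3.1.

**THEOREM 4.3** *Let $0\le\delta_n\to0$ and $y_n\in\mathcal S_n(\delta_n)$.*

*(a) The weak limit of any weakly convergent subsequence of $\{y_n\}$ solves (1).*

*(b) If (1) has exactly one solution, then $\{y_n\}$ converges weakly to it if and only if $\{y_n\}$ is bounded. In particular, it converges when $\delta_n=0$ for all $n$ and (9) holds.*

**Proof.** (a) Along the subsequence, let $y_n\rightharpoonup y$. Then $y\in\Omega$, and $\|y_n\|\le r$ for some $r$. Let $w_n\in\mathcal F_n(y_n)$ satisfy (7), and let $u_n\in\mathcal F(y_n)$ be a partner of $w_n$. By (2), (7) and (8), there is a constant $c$ such that

$$G(y_n,u_n,x)\le\big(\delta_n+c(\eta_n+\epsilon_n)\big)(1+\|x\|),\qquad\forall x\in\mathcal K(y_n)\cap D.$$

The coefficient on the right tends to $0$. Proposition 3.1, applied with $\mathcal A=\mathcal F-f$, $\psi=\varphi$ and $v_n=y_n$, shows that $y$ solves (1).

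(b) Weakly convergent sequences are bounded. Conversely, if $\{y_n\}$ is bounded, every subsequence has a weakly convergent subsequence. By (a) its limit is the unique solution, so the whole sequence converges weakly to that solution. The last statement follows from Theorem 4.2. ∎

Condition (9) can be avoided by allowing a small residual and then keeping the norm nearly minimal.

**THEOREM 4.4** *Suppose that (1) is solvable. Choose $y_n\in\mathcal S_n(\sqrt{\epsilon_n})$ with*

$$\|y_n\|\le\inf\{\|z\|:z\in\mathcal S_n(\sqrt{\epsilon_n})\}+1/n.$$

*Then every subsequence of $\{y_n\}$ has a subsequence that converges strongly to a solution of (1) of least norm. If (1) has exactly one solution, the whole sequence converges strongly to it.*

**Proof.** The choice is possible because $\mathcal S_n(\sqrt{\epsilon_n})\supseteq\mathcal S_n(0)\ne\emptyset$. Let $\bar y$ be any solution of (1), with operator value $\bar u$, and let $w_n\in\mathcal F_n(\bar y)$ be a partner of $\bar u$. By (2) and (8), the pair $\bar y,w_n$ satisfies (7) with $\delta=c(\eta_n+\epsilon_n)$, where $c$ is independent of $n$. This number is at most $\sqrt{\epsilon_n}$ for large $n$, and then $\bar y\in\mathcal S_n(\sqrt{\epsilon_n})$. Hence

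$$\limsup_{n\to\infty}\|y_n\|\le\rho:=\inf\{\|\bar y\|:\bar y\text{ solves (1)}\}.$$

Every subsequence therefore has a subsequence with a weak limit $y$, and $y$ solves (1) by Theorem 4.3(a). Along this subsequence,

$$\rho\le\|y\|\le\liminf\|y_n\|\le\limsup\|y_n\|\le\rho.$$

So $\|y\|=\rho$ and $\|y_n\|\to\|y\|$, whence $y_n\to y$. The last statement follows at once. ∎

**REMARK 4.2** The rule in Theorem 4.4 uses only $\mathcal K$, the noisy data and $\epsilon_n$. It involves minimizing the norm over a set that need not be convex, and we make no claim about its computational cost.
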